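# Online Robust and Adaptive Learning of Gaussian Mixtures: Minimax Rates and When a Tradeoff Exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture model learned from a data stream should ignore outliers (robustness) and follow changes (adaptivity). We ask whether these demands conflict for every algorithm. We consider $K\ge2$ Gaussian components in $\mathbb R^d$, with no separation condition, an outlier rate $\varepsilon$, and a drift speed $\delta$.

If the means and weights move gradually, we prove that the minimax Wasserstein error $n$ steps after an abrupt change is of order

$$(d/n)^{1/4}+n^{-1/(4K-2)}+(d\delta)^{1/5}+\delta^{1/(4K-1)}+\varepsilon^{1/(2K-1)} .$$

For fixed $K$, a polynomial-time algorithm attains this rate. The two costs add, so there is no tradeoff.

If components may also fade out and be born elsewhere, the answer changes, even for $d=1$. For large $K$, the drift exponent $4K-1$ becomes $6K-\Theta(\sqrt K)$. Drift and outliers together then cost polynomially more than the sum of their separate costs. At accuracy $r$ and speed $r^{6K-g}$, the largest tolerable outlier rate is $r^{2K+\Theta(g^2)}$, for $g$ between an absolute constant and $3\sqrt K$.

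## 1 Introduction

### 1.1 Purpose of this paper

Fukushima, Nitanda and Yamanishi (2020) posed the problem of quantifying the tradeoff between robustness and adaptivity in online learning. Their main example is the Gaussian mixture model. They bounded the mean field of one algorithm, a truncated stochastic approximation, under uniform noise and an abrupt change. They left gradual changes and other noise distributions open.

A bound for one algorithm cannot tell whether the tradeoff belongs to the problem itself. We therefore ask two questions.

1. How accurately can any algorithm track a changing mixture in the presence of arbitrary outliers?
2. Is the tradeoff *intrinsic*? That is, can the best error under both drift and outliers be of larger order than the sum of the best errors under each alone?

We show that the answer to the second question depends on whether new components can appear.

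### 1.2 Related work

#### 1.2.1 Robustness and adaptivity of online learning algorithms

Online EM algorithms average sufficient statistics with a step size (Yamanishi et al. 2004; Cappé and Moulines 2009). Balancing the lag of an average against its variance gives the classical rate $\delta^{1/3}$ for a drifting expectation (Barve and Long 1997; Mazzetto and Upfal 2023). Sankararaman and Narayanaswamy (2023) treated drift and corruption together for strongly convex losses. Tang et al. (2026) obtained nearly minimax delays for detecting a mean change under contamination. These results do not give optimal parameter rates for overlapping mixtures, whose Fisher information degenerates.

#### 1.2.2 Estimation of mixtures without separation

For stationary univariate data the optimal rate is $n^{-1/(4K-2)}$ (Heinrich and Kahn 2018; Wu and Yang 2020). Doss et al. (2023) settled the multivariate case, and theirs is the closest earlier result. Recent studies treat unknown covariance (Bui 2026), separation-dependent rates (Nguyen et al. 2026), and robust density estimation (Jung and Gao 2026). All assume a fixed mixture.

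Combining the rate $\delta^{1/3}$ with the moment comparison of Wu and Yang gives tracking error $\delta^{1/(6K-3)}$. We know of no better previous bound.

### 1.3 Significance of this paper

#### 1.3.1 Minimax rate for moving components

We determine the minimax error simultaneously in $n,d,\delta,\varepsilon$, without logarithmic factors (Theorem 3). Our algorithm fits an entire parameter path to cumulative statistics. Its analysis uses a dual polynomial that moves with the components. When $n,\delta,\varepsilon$ are unknown, it loses only an iterated logarithm.

#### 1.3.2 An intrinsic tradeoff when components are born

One might expect $\delta^{1/(4K-1)}$ whenever the mixture moves by $\delta$ per step in the metric of the loss. This is what balancing $m^{-1/(4K-2)}$ against $m\delta$ suggests. We show that it is false for every $K\ge12$. Short-lived components, too light to affect the loss, can conceal the positions of the heavy ones.

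Some of the lost accuracy can be recovered from products of observations that are close in time. A very small fraction of outliers can erase that information. We prove upper and lower bounds that establish this tradeoff (Theorems 4 and 5, Corollary 2).

## 2 Preliminaries

### 2.1 Problem setting

Fix $K\ge2$ and $R>0$. A parameter $\theta=(w_k,\mu_k)_{k\le K}$ consists of probability weights and means $\mu_k\in\mathbb R^d$ with $\|\mu_k\|\le R$. Weights may vanish and means may coincide. Put

$$G_\theta=\sum_k w_k\delta_{\mu_k},\qquad \|\theta-\theta'\|=\max_k\max\{|w_k-w_k'|,\|\mu_k-\mu_k'\|\}.$$

Here $\delta_\mu$ is a point mass, and "$K$-atomic" means having at most $K$ atoms. The *length* of a parameter path is the sum of the norms of its steps.

Write $G_t=G_{\theta_t}$. Given the past, the datum at time $t$ is drawn as

$$y_t\sim(1-\varepsilon)\,G_t*\mathcal N(0,I_d)+\varepsilon Q_t,\qquad 0\le\varepsilon\le1/2. \tag{1}$$

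The noise distribution $Q_t$ is arbitrary. It may depend on the path and on $y_1,\dots,y_{t-1}$. Equivalently, independent clean draws $y_t^\circ$ are each replaced with probability $\varepsilon$.

The loss at the current time $T$ is the Wasserstein distance $W_1(\hat G,G_T)$. We consider two kinds of change, with $\delta\le1$.

**Definition 1 (motion).** Among the last $n$ time points, consecutive parameters satisfy $\|\theta_{t+1}-\theta_t\|\le\delta$. Earlier parameters are unrestricted. The minimax expected loss is denoted by $\mathcal R_{\rm mot}(n,\delta,\varepsilon)$.

**Definition 2 (turnover).** Let $d=1$ and $T\ge1/\delta$. The measures $G_t$ are $K$-atomic and satisfy $W_1(G_{t+1},G_t)\le\delta$. The minimax expected loss is denoted by $\mathcal R_{\rm turn}(\delta,\varepsilon)$.

Under turnover, a component may lose its weight gradually and then reappear anywhere. Our bounds hold for every admissible $T$. Constants $c,C$ depend on $K$ and $R$. In the results on turnover they may also depend on the fixed exponents in the statements.

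### 2.2 Moment methods for stationary mixtures

**Theorem 1** (Doss et al. 2023). *For $n$ independent observations from a fixed mixture without outliers, the minimax expected loss is of order $\min\{1,(d/n)^{1/4}+n^{-1/(4K-2)}\}$.*

We use three elementary facts, the last two adapted from that paper and from Wu and Yang (2020). Let $\varphi$ be the standard normal density, and let $M_j(G)=\int x^j\,dG$.

**Fact 1 (bounded statistics).** *There are bounded functions $\psi_j$ with $\mathbb E\,\psi_j(x+Z)=\sin^j(x/R)$ for $Z\sim\mathcal N(0,1)$.*

Indeed, expand $\sin^j(y/R)$ in the exponentials $e^{ily/R}$ and multiply the $l$-th coefficient by $e^{l^2/2R^2}$. The map $x\mapsto\sin(x/R)$ is bi-Lipschitz on $[-R,R]$, so it changes $W_1$ only by constant factors.

**Fact 2 (projections).** *Every subspace $H$ of dimension at most $K$ contains a set $\mathcal A_H$ of at most $C$ unit vectors with the following property. For $K$-atomic $G,G'$ on $H$, their projections onto some $e\in\mathcal A_H$ are at distance at least $cW_1(G,G')$.*

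With positive probability, a uniform unit vector $e$ satisfies $|\langle e,x-x'\rangle|\ge2c\|x-x'\|$ for all pairs of atoms. Hence a $c$-net of the sphere works.

**Fact 3 (mirror pairs).** *For $L\ge2$ there is an $L$-atomic $\Gamma^+$ on $[-1/2,1/2]$ that differs from its mirror image $\Gamma^-$ but has the same first $2L-2$ moments. Their dilations by $s\le1$ satisfy*

$$\chi^2(\Gamma_s^+*\varphi\,\|\,\Gamma_s^-*\varphi)\le Cs^{4L-2}. \tag{2}$$

The first $2L-1$ moments of the uniform distribution form an interior point of the moment space. Perturb the last one and take the $L$-point Gauss quadrature. The result has mean zero, so $\Gamma_s^-*\varphi\ge e^{-s^2/2}\varphi$ by Jensen's inequality. Then (2) follows from the Hermite expansion $\varphi(y-x)=\varphi(y)\sum_m x^m\mathrm{He}_m(y)/m!$.

## 3 Proposed algorithms

### 3.1 Path fitting for moving components

Algorithm 1 computes an estimate $\hat G^{(m)}$ from the last $2m$ observations, and then selects $m$. Put

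$$s(m,\Lambda)=\Big(\frac{d+\Lambda}{m}\Big)^{1/4}+\Big(\frac{\Lambda}{m}\Big)^{1/(4K-2)} .$$

For a failure probability $\beta$, let $\Lambda_m=\log(4(1+\log_2m)^2/\beta)$ and $s_m=s(m,\Lambda_m)$. The constants $C_1,C_2$ are fixed in Appendix A.2.

**Algorithm 1 (path fitting).** Run Steps 1 and 2 for each $m=1,2,4,\dots$ with $2m\le T$.

1. On the earlier $m$ observations, minimize
$$\sum_{i\le K+1}\lambda_i\Big(\frac1m\sum_t\omega_ty_ty_t^\top\Big)+C_1(h/m)^{2/3}$$
over $h\in\{0,\dots,m\}$ and $\omega\in[0,1]^m$ with $\sum_t(1-\omega_t)\le h$. Here $\lambda_i$ is the $i$-th largest eigenvalue. Let $H$ be the span of the top $K$ eigenvectors at the optimum. If $d\le K$, simply take $H=\mathbb R^d$.

2. Label the later observations $1,\dots,m$. For a path $\vartheta$ with means in $H$, define
$$\mathrm{dev}(\vartheta)=\frac1m\max_{k\le m,\ e\in\mathcal A_H,\ j<2K}\Big|\sum_{t\le k}\Big(\psi_j(\langle e,y_t\rangle)-\int\sin^j\frac{\langle e,x\rangle}R\,dG_{\vartheta_t}\Big)\Big| .$$
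Minimize $\mathrm{length}(\vartheta)+\mathrm{dev}(\vartheta)^{1/(2K-1)}$ to within $1/m$. Set $\hat G^{(m)}=G_{\vartheta_m}$.

3. Return the $\hat G^{(m)}$ that minimizes
$$J_m=\max_{m'\le m}\big(W_1(\hat G^{(m)},\hat G^{(m')})-2C_2s_{m'}\big)_++2C_2s_m .$$

Step 1 consists of $m+1$ convex programs. In Step 2, the parameter and the vector of partial sums have bounded dimension. Round both to grids of mesh $m^{-C}$. For each candidate bound on $\mathrm{dev}$, the minimization is then a shortest-path problem on a graph of polynomial size. Thus, for fixed $K$, the running time is polynomial in $d$ and $T$.

Step 1 combines the dimension reduction of Doss et al. (2023) with spectral reweighting (see Diakonikolas and Kane 2023). Fitting partial sums is reminiscent of the taut string of Davies and Kovac (2001). Step 3 is the rule of Goldenshluger and Lepski (2011).

### 3.2 Determinant tests for turnover

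Here we replace $G_t$ by its image under $\sin(\cdot/R)$, so that its moments have the bounded unbiased estimators $\psi_j$. Let $r$ be the target accuracy. For $z=u+iv$ with $|u|\le20K$ and $r\le v\le1$, put

$$f_z(x)=v^3/|x-z|^2 .$$

Identify $p\in\mathbb R^K$ with the polynomial $p(x)=\sum_{k<K}p_k(x-u)^k$. For $\tau\in[0,2]$, let $B(G)$ be the symmetric $(K+1)\times(K+1)$ matrix of the quadratic form

$$(p,\zeta)\mapsto\int\big(p(x)^2|x-z|^2-2\zeta p(x)\big)\,dG+c_1\sum_{k<K}r^{2k+2}p_k^2+\tau v^{-3}\zeta^2 . \tag{3}$$

Let $A(G)$ be its upper left $K\times K$ block. Both matrices are affine in $M_1(G),\dots,M_{2K}(G)$. Substituting averages of the $\psi_j$ gives their empirical versions. The sign of $\det B(G)$ will tell us whether $\tau$ exceeds $\int f_z\,dG$.

**Algorithm 2 (determinant tests).** The constants $c_1,c_2,c_3$ are small.

1. Cut the last $n\approx c_3r/\delta$ observations into cells of length $\ell\approx c_2r^{2K}/\delta$, with $\ell$ a multiple of $K+2$. Split each cell into residue classes modulo $K+2$.
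2. In each cell, form $\hat B$ by estimating row $i$ from class $i$, for $i\le K+1$. Form $\hat A$ from the remaining class. Set $\nu=\ell^{-1/2}\log(1/r)$ and $W=\mathrm{diag}(\hat A+2\nu I,\,r^{-3})$.
3. For each $z$ on a grid of mesh $r$, let $\hat f_z$ be the smallest multiple $\tau$ of $r$ for which the average of $\det\hat B/\det W$ over the cells is positive.
4. Return a $K$-atomic measure whose image $G$ satisfies $|\int f_z\,dG-\hat f_z|\le2r$ on the grid. If a step is undefined, return $\delta_0$.

Moment determinants for mixtures go back to Lindsay (1989). Combining a pilot estimate with unbiased products follows Robins et al. (2008).

## 4 Convergence analysis

The proofs are collected in Appendix A.

### 4.1 Minimax rate under motion

The following lemma extends the moment comparison of Wu and Yang (2020) from measures to paths.

**Lemma 1.** *Let $(G_t)_{t\le m}$ and $(G_t')_{t\le m}$ come from univariate parameter paths with means in $[-1,1]$ and combined length $V$. Put*

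$$\Phi=\frac1m\max_{k\le m,\ j<2K}\Big|\sum_{t\le k}\big(M_j(G_t)-M_j(G_t')\big)\Big| .$$

*Then $W_1(G_m,G_m')\le C(V+\Phi^{1/(2K-1)})$.*

The length enters linearly. Treating drift as an error in the moments would instead give $V^{1/(2K-1)}$.

**Theorem 2.** *Consider any parameter path, and let $V_m$ be its length over the last $2m$ time points. For $\Lambda\ge1$, with probability at least $1-e^{-\Lambda}$,*

$$W_1(\hat G^{(m)},G_T)\le C_2\big(s(m,\Lambda)+V_m+\varepsilon^{1/(2K-1)}\big). \tag{4}$$

*With probability at least $1-\beta$, the output of Algorithm 1 has error at most*

$$C\min_m\,(s_m+V_m)+C\varepsilon^{1/(2K-1)} .$$

The algorithm needs no knowledge of the outlier rate, the drift speed, or the change points.

**Theorem 3.** *For all $n,d,\delta,\varepsilon$,*

$$\mathcal R_{\rm mot}(n,\delta,\varepsilon)\asymp\min\Big\{1,\ \Big(\frac dn\Big)^{\frac14}+n^{-\frac1{4K-2}}+(d\delta)^{\frac15}+\delta^{\frac1{4K-1}}+\varepsilon^{\frac1{2K-1}}\Big\}.$$

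*The upper bound is attained by $\hat G^{(m)}$ for a suitable $m$.*

Theorem 1 is the case $\delta=\varepsilon=0$. No term involves both $\varepsilon$ and $(n,\delta)$, so motion creates no intrinsic tradeoff.

### 4.2 Effect of turnover

For a target accuracy $r$, put

$$\eta=\max\{\varepsilon,\sqrt{\delta/r}\}.$$

The second entry is the sampling error over the $r/\delta$ steps in which the mixture can move by $r$.

**Theorem 4.** *Fix $\lambda>0$ and an integer $j\ge1$ with $L=K-2j\ge2$. If $r$ is sufficiently small and*

$$\delta^j\eta^2\ge r^{(3j+2)(2L-1)-\lambda}, \tag{5}$$

*then $\mathcal R_{\rm turn}(\delta,\varepsilon)\ge cr$.*

The proof uses priors with matching moments, as in Lepski et al. (1999). Two teams of $j$ light components take turns concealing $L$ heavy ones. The outliers react to past data and remove the remaining evidence. Canonne et al. (2023) found a related advantage of data-dependent outliers in mean testing.

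**Theorem 5.** *Fix $g\ge0$. If $r$ is sufficiently small, $\delta=r^{6K-g}$, and*

$$\eta\le r^{2K+5+g^2/16}, \tag{6}$$

*then Algorithm 2 has expected error at most $Cr$.*

Without outliers, these theorems give the following rates.

**Corollary 1.** *As $\delta\to0$:*

*(a) For $K\ge12$, $\mathcal R_{\rm turn}(\delta,0)\ge\delta^{1/(5K-12)+o(1)}$. This is polynomially larger than $\delta^{1/(4K-1)}$.*

*(b) For $K\ge36$,*
$$c\,\delta^{1/(6K-10\sqrt K)}\le\mathcal R_{\rm turn}(\delta,0)\le C\,\delta^{1/(6K-3\sqrt K)} .$$

With outliers, they give the tradeoff.

**Corollary 2.** *Let $K\ge60$. There is $\kappa>0$ such that the following hold as $r\to0$.*

*(a) Let $\delta=r^{6K-3\sqrt K}$ and $\varepsilon=r^{2K-1}$. The minimax error is $O(r)$ with drift alone. It is also $O(r)$ with outliers alone, on a sufficiently long stationary stream. However, $\mathcal R_{\rm turn}(\delta,\varepsilon)\ge cr^{1-\kappa}$.*

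*(b) Let $23\le g\le3\sqrt K$ and $\delta=r^{6K-g}$. Then*

$$\mathcal R_{\rm turn}(\delta,\varepsilon)\ \begin{cases}\le Cr&\text{if }\ \varepsilon\le r^{2K+5+g^2/16},\\[2pt] \ge cr^{1-\kappa}&\text{if }\ \varepsilon\ge r^{2K-3+(g-11)^2/96}.\end{cases}$$

Thus gaining $g$ powers of $1/r$ in tolerable drift costs on the order of $g^2$ powers in tolerable outlier rate. No algorithm avoids this cost.

## 5 Conclusion

We determined the minimax rate for tracking a Gaussian mixture with moving components and arbitrary outliers. In that setting robustness and adaptivity do not conflict. When components can be born, they do conflict for large $K$, and the tradeoff follows a quadratic law in the exponents.

Our results for turnover are less complete than those for motion. They are univariate, the constants multiplying $\sqrt K$ and $g^2$ do not match, and the thresholds on $K$ are probably not sharp. The lower bound on the tradeoff uses noise that depends on past data. Unknown covariances and algorithms with small memory also remain open.

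## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 1

Let $r=W_1(G_m,G_m')\le2$. We may assume $r>0$ and $V\le cr$ for a small $c$.

By duality, some 1-Lipschitz function vanishing at $0$ has integral $r$ against $G_m-G_m'$. Mollify it at scale $r/8$ to obtain $f$ with $|f^{(i)}|\le Cr^{1-i}$ for $1\le i\le2K$. Since $W_1(G_\theta,G_{\theta'})\le C\|\theta-\theta'\|$,

$$\int f\,d(G_t-G_t')\ge3r/4-CV\ge r/2\qquad\text{for every }t\le m .$$

Let $x_0,\dots,x_{2K-1}$ be the labelled means of both paths at time $t$. Define the interpolant

$$q_t(x)=\sum_{i=0}^{2K-1}f[x_0,\dots,x_i]\prod_{l<i}(x-x_l),$$

where repeated nodes are allowed in the divided differences. It agrees with $f$ at all atoms of $G_t$ and $G_t'$.

A divided difference of order $i$ is bounded by $\sup|f^{(i)}|/i!$. Its derivative with respect to a node is a divided difference of order $i+1$. Hence the coefficient vectors satisfy

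$$\|q_t\|\le Cr^{2-2K},\qquad\sum_{t<m}\|q_{t+1}-q_t\|\le Cr^{1-2K}V\le Cr^{2-2K}.$$

Summation by parts gives

$$\frac{mr}2\le\sum_t\int q_t\,d(G_t-G_t')\le Cm\Phi\Big(\|q_m\|+\sum_{t<m}\|q_{t+1}-q_t\|\Big)\le Cm\Phi\,r^{2-2K}.$$

Thus $r^{2K-1}\le C\Phi$. ∎

### A.2 Proof of Theorem 2

We may assume $d+\Lambda\le m$, since the loss is at most $2R$. Put $\chi=\sqrt{(d+\Lambda)/m}+\varepsilon^{2/3}$. By enlarging constants, the finitely many events below hold together with probability at least $1-e^{-\Lambda}$. First, each half of the window contains at most $2\varepsilon m+C\Lambda$ outliers.

**The subspace.** Suppose $d>K$. Let $\bar M$ be the average of $\int xx^\top dG_t$ over the earlier half. The clean draws are independent and uniformly sub-Gaussian. Bernstein's inequality on a net of the sphere (Vershynin 2018), with a union bound over subsets $I$ of that half, gives

$$\Big\|\frac1m\sum_ty_t^\circ y_t^{\circ\top}-I_d-\bar M\Big\|\le C\chi,\qquad\Big\|\sum_{t\in I}y_t^\circ y_t^{\circ\top}\Big\|\le C\Big(d+\Lambda+|I|\log\frac{em}{|I|}\Big).$$

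The second bound is at most $Cm(\chi+(|I|/m)^{2/3})$. It extends to fractional subsets by integrating over level sets and using concavity.

Let $S_\omega$ be the matrix in Step 1. Discarding the positive semidefinite contribution of the outliers shows that every feasible $(h,\omega)$ satisfies

$$S_\omega\succeq I_d+\bar M-C_0\big(\chi+(h/m)^{2/3}\big)I_d . \tag{7}$$

Set $C_1=(K+1)C_0$. The indicator of the inliers has objective value at most $\sum_{i\le K+1}\lambda_i(I_d+\bar M)+C\chi$. Applying (7) to the top $K$ eigenvalues at the optimum therefore yields

$$\lambda_{K+1}(S_\omega)+C_0(h/m)^{2/3}\le1+\lambda_{K+1}(\bar M)+C\chi .$$

Every mean in the window lies within $V_m$ of the span of the $K$ means at time $T$. Hence $\lambda_{K+1}(\bar M)\le V_m^2$. Using (7) again, every unit vector $e\perp H$ satisfies $e^\top\bar Me\le V_m^2+C\chi$.

By Cauchy–Schwarz and $W_1(G_t,G_T)\le CV_m$, we obtain $\int|\langle e,x\rangle|\,dG_T\le C(V_m+\sqrt\chi)$. The components of the final means orthogonal to $H$ span at most $K$ dimensions. So the projection $G_T^H$ of $G_T$ onto $H$ satisfies

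$$W_1(G_T,G_T^H)\le C(V_m+\sqrt\chi). \tag{8}$$

**The path.** The later clean draws are independent of $H$. The true path projected onto $H$ has length at most $V_m$. By Fact 1, the maximal Hoeffding inequality and the outlier count, its deviation is at most $C(\sqrt{\Lambda/m}+\varepsilon)$.

The fitted path has objective value at most $1/m$ larger. Project both paths onto each $e\in\mathcal A_H$, apply $\sin(\cdot/R)$, and use Lemma 1. By Fact 2,

$$W_1(\hat G^{(m)},G_T^H)\le C\big(V_m+(\Lambda/m)^{1/(4K-2)}+\varepsilon^{1/(2K-1)}\big).$$

Together with (8) and $\varepsilon^{1/3}\le\varepsilon^{1/(2K-1)}$, this proves (4) and fixes $C_2$.

**The window.** With probability at least $1-\beta$, (4) holds with $\Lambda=\Lambda_m$ for all dyadic $m$. Along these $m$, the sequence $s_m$ is nonincreasing and $b_m=V_m+\varepsilon^{1/(2K-1)}$ is nondecreasing. Hence $J_m\le2C_2(b_m+s_m)$.

If $\hat m$ is selected, then for every $m$,

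$$W_1(\hat G^{(\hat m)},\hat G^{(m)})\le J_{\hat m}+J_m\le2J_m .$$

The triangle inequality finishes the proof. ∎

### A.3 Proof of Theorem 3

**Upper bound.** Let $r$ be the claimed rate. We may assume it is small. Take $m=\lfloor\min\{n/2,r/\delta\}\rfloor$. Then $V_m\le2r$ and $s(m,1)\le Cr$. The estimate $\hat G^{(m)}$ does not depend on $\Lambda$, so integrating (4) gives expected error $O(r)$.

**Lower bound.** For a small $r$, put $s_t=(r-\delta(T-t))_+$ at the last $n$ time points, and $s_t=0$ before. At most $n_r=\min\{n,r/\delta+1\}$ of these values are nonzero.

First consider the two paths $\Gamma^\pm_{s_t}$ from Fact 3 with $L=K$, placed on a coordinate axis. They are admissible and end at distance $cr$. By (2), their Kullback–Leibler divergence is at most $Cn_rr^{4K-2}$. Le Cam's two-point bound gives the terms $n^{-1/(4K-2)}$ and $\delta^{1/(4K-1)}$.

Next consider the paths $\frac12(\delta_{s_te}+\delta_{-s_te})$. For large $d$, there are $\exp(cd)$ unit vectors $e$ that are separated by a constant even up to sign. The endpoints are then $cr$-separated. One observation has $\chi^2$-divergence $\cosh(s_t^2)-1\le r^4$ from $\mathcal N(0,I_d)$. Fano's inequality gives error $cr$ whenever $n_rr^4\le cd$. This yields the terms $(d/n)^{1/4}$ and $(d\delta)^{1/5}$, truncated at a constant. For bounded $d$ they are dominated by the preceding terms.

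Finally, for $r=c\varepsilon^{1/(2K-1)}$, the two stationary mixtures $\Gamma_r^\pm*\varphi$ are within total variation $\varepsilon$ by (2). Suitable noise distributions then make the two laws in (1) equal (Chen et al. 2018). This gives the last term. ∎

### A.4 Proof of Theorem 4

If $\delta\ge r^{4K-1}$ or $\varepsilon\ge r^{2K-1}$, the univariate constructions in A.3 already give the result. Assume that neither holds.

**Step 1: parameters.** For a small $\lambda'>0$ and a small constant $c_0$, put

$$D=r^{\lambda'},\qquad a=r^{(1-2\lambda')(2L-1)},\qquad \ell=\lceil a/\delta\rceil,\qquad N=\lceil r/(\delta\ell)\rceil,$$

$$n=N\ell,\qquad S=\ell a^2,\qquad\eta_0=\max\{\varepsilon,c_0/\sqrt n\}.$$

Then $n\asymp r/\delta$, $\eta_0\asymp\eta$, and $\eta_0\le a=o(r)$. By (5), $n$ is bounded by a power of $1/r$. For some $\kappa>0$,

$$aS^{j/2}\le r^\kappa\eta_0,\qquad S\le r^\kappa,\qquad ar^{2L-2}\le r^\kappa\eta_0 . \tag{9}$$

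The first inequality follows from (5) for small $\lambda'$, because $a^2S^j\asymp a^{3j+2}/\delta^j$. The second follows from the first and $\eta_0\le a$, after decreasing $\kappa$. The third follows from $a=\sqrt{SN/n}$ and $N\le Cr^{2-2L}$.

Fix an integer $M$ so large that $\ell D^M\le r^\kappa\eta_0$.

**Step 2: shifting moments.** For $x\in[-1,1]^j$, let $U(x)=(j^{-1}\sum_lx_l^m)_{m=1}^M$. The monomials of degree at most $j$ in the coordinates of $U$ are linearly independent functions of $x$. Indeed, for $k\le j$, the product $U_{m_1}\cdots U_{m_k}$ contains $x_1^{m_1}\cdots x_k^{m_k}$, and no other product of at most $k$ coordinates does.

Their Gram matrix under the uniform law is therefore invertible. Adding a small linear combination of them to the uniform density produces any sufficiently small change in the expectations of the nonconstant ones. Consequently, for every small $b\in\mathbb R^M$, there is a law of $x$ under which $U(x)+b$ has the same mixed moments up to degree $j$ as $U$ has under the uniform law.

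**Step 3: the paths.** Relabel time so that $T=n$, and let $G_t=\delta_0$ for $t\le0$. Take $\Gamma^\pm$ from Fact 3. For $0\le t\le n$ and $0\le k\le N$, put

$$s_t=rt/n,\qquad\Delta_t=\tfrac12(\Gamma_{s_t}^+-\Gamma_{s_t}^-),\qquad h_k(t)=(1-|t-k\ell|/\ell)_+ .$$

The tents $h_k$ sum to one. Given signs $\sigma_k$, define

$$G_t=\sum_kh_k(t)\big[(1-a)\Gamma^{\sigma_k}_{s_t}+a\xi_k\big].$$

Here $\xi_0=\delta_0$, and the teams $\xi_k=j^{-1}\sum_l\delta_{Dx_{k,l}}$ for $k\ge1$ are independent. We choose their laws so that the mixed moments up to degree $j$ of

$$\gamma_k=\big(aM_m(\xi_k)+\sigma_k(1-a)M_m(\Delta_{k\ell})\big)_{m=1}^M$$

do not depend on $\sigma_k$. Step 2 permits this, because $M_m(\Delta_t)$ vanishes for $m<2L-1$ and is $O(r^m)=o(aD^m)$ otherwise. Note that $\|\gamma_k\|\le Ca$.

If all signs are equal, $G_t$ has at most $L+2j=K$ atoms. Its steps have $W_1$-length at most $\delta/2+2Da/\ell\le\delta$. Its endpoint is within $O(a)=o(r)$ of $\Gamma_r^+$ or $\Gamma_r^-$, according to the sign. It therefore suffices to make these two cases indistinguishable.

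**Step 4: the outliers.** Let $\varpi(y)=\frac12(\varphi(y-1)+\varphi(y+1))$. Draw $y_t$ from the density

$$(1-\eta_0)\,G_t*\varphi+\eta_0\varpi+v_t,\qquad\text{where }\int v_t=0,\quad|v_t|\le\eta_0\varpi . \tag{10}$$

This is model (1) at rate $\eta_0$. Let $P^0$ be the law of the data when $\sigma_k=(-1)^k$ and $v_t=0$. It serves only for comparison and need not be admissible. We construct $v_t$ so that the law $P^+$, with all signs positive, satisfies $\mathrm{TV}(P^+,P^0)\to0$. The same argument with the parities exchanged treats $P^-$.

Condition on the even teams, which have the same law under $P^+$ and $P^0$. The noise may depend on them, since it may depend on the path.

Define $v_t$ recursively as the difference of two densities. The first is the conditional density of $y_t$ given the past under $P^0$. The second is the posterior mean of $(1-\eta_0)G_t*\varphi+\eta_0\varpi$ under $P^+$. If the difference violates the bound in (10), use $v_t=0$ instead.

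Until such a violation, the two laws have identical conditional densities. It remains to show that no violation occurs on an event of $P^0$-probability $1-o(1)$.

**Step 5: the correction is small.** The odd tents have disjoint supports. The likelihood factorizes over them, so we may work inside one tent $k$. Write $\gamma=\gamma_k$.

Let $p_t$ be the density (10) with $v_t=0$, with $\xi_k$ replaced by $\delta_0$, and with $\Gamma^{\sigma_k}$ in the $k$-th summand replaced by $(\Gamma^++\Gamma^-)/2$. It is the same under $P^+$ and $P^0$. Jensen's inequality gives $p_t\ge\varphi/2$. By Taylor's theorem, (10) equals

$$p_t+(1-\eta_0)h_k(t)\sum_{m=1}^M\gamma_m\frac{\mathrm{He}_m\,\varphi}{m!}+e_t+e_t'+v_t ,$$

where $\gamma_m$ now denotes a coordinate of $\gamma$.

The term $e_t$ comes from $\Delta_t-\Delta_{k\ell}$ and does not depend on $\xi_k$. The term $e_t'$ is the Taylor remainder. We have $|s_t-s_{k\ell}|\le2a$, and each $x$-derivative of $\varphi(y-x)$ is $O(\varpi(y))$ for $|x|\le1/2$. Hence

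$$|e_t|\le Car^{2L-2}\varpi,\qquad|e_t'|\le CD^M\varpi .$$

Define

$$Z_t=(1-\eta_0)h_k(t)\Big(\frac{\mathrm{He}_m(y_t)\varphi(y_t)}{m!\,p_t(y_t)}\Big)_{m=1}^M .$$

Call the data *typical* if $|y_t|\le\log^{2/3}(1/r)$ for $1\le t\le n$, and if within each odd tent all partial sums of the $Z_t$ have norm at most $\sqrt\ell\log^{M+1}(1/r)$.

Under $P^0$, given all teams, the $Z_t$ are independent. Their means are $O(a)$, since they are centered under $p_t$, and $\ell a\le\sqrt\ell$. Gaussian tails, truncation and Hoeffding's inequality show that the data are typical with probability $1-o(1)$.

Below, $\mathsf b$ denotes a factor $r^{-o(1)}$ that may change from line to line. Suppose the past before $t$ is typical, and let $\tau$ range over the earlier times in the tent. The posterior of $\xi_k$ is its prior reweighted by

$$\prod_\tau\big(1+\langle\gamma,Z_\tau\rangle+g_\tau+g_\tau'\big).$$

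Here $g_\tau=(e_\tau+v_\tau)(y_\tau)/p_\tau(y_\tau)$ does not depend on $\xi_k$, and $|g_\tau|\le\mathsf b\eta_0$. Also $|g_\tau'|\le\mathsf bD^M$. After division by $\prod_\tau(1+g_\tau)$, the weight becomes

$$F(\gamma)\exp\big(O(\mathsf b\ell(a\eta_0+D^M))\big),\qquad F(\gamma)=\prod_\tau(1+\langle\gamma,Z_\tau\rangle). \tag{11}$$

For complex $x$ we have $|1+x|\le\exp(\mathrm{Re}\,x+|x|^2/2)$. Thus $F$ is bounded by a constant on the complex ball of radius $1/(\mathsf b\sqrt\ell)$. For $\|\gamma\|\le Ca$, Cauchy's estimate gives $F(\gamma)=1+o(1)$ and

$$F(\gamma)=F_0(\gamma)+O(\mathsf bS^{j/2}),$$

where $F_0$ is the Taylor polynomial of degree $j-1$.

By Step 3, the prior expectations of $F_0(\gamma)$ and $\gamma F_0(\gamma)$ do not depend on $\sigma_k$. By (11), the two posterior means of $\gamma$ therefore differ by at most $\mathsf b(aS^{j/2}+S\eta_0+\ell D^M)$. The required correction is consequently bounded by

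$$\mathsf b\,\big(aS^{j/2}+S\eta_0+\ell D^M+ar^{2L-2}\big)\varpi=o(\eta_0)\,\varpi ,$$

by (9). No violation occurs on typical data, so $\mathrm{TV}(P^+,P^-)\to0$.

**Step 6: conclusion.** If $\eta_0=\varepsilon$, the laws $P^\pm$ are mixtures of admissible instances.

Otherwise $\eta_0=c_0/\sqrt n$. In this case remove the contamination from both laws; the data at times $t\le0$ have a common law and can be ignored. The noise density is at most $2\varpi$, and $G_t*\varphi\ge\varphi/2$. So the removal costs at most $Cn\eta_0^2=Cc_0^2$ in Kullback–Leibler divergence.

In either case the two mixtures are within total variation $1/2$. Their endpoints are $cr$ apart, so the risk is at least $cr$. ∎

### A.5 Proof of Theorem 5

**Step 1: the functions $f_z$ determine the measure.** Let $G,G'$ be $K$-atomic on $[-1,1]$, with $w=W_1(G,G')>0$. The difference $F$ of their distribution functions has $\|F\|_1=w$. It equals a constant $F_0$ on some interval of length $h$, where $h|F_0|\ge w/(2K)$.

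Let $F_v$ be the convolution of $F$ with the Poisson kernel of width $v=h/(CK)$. At the midpoint of that interval,

$$|F_v|\ge|F_0|(1-O(v/h))-O(vw/h^2)\ge|F_0|/2 .$$

Since $\|F_v\|_1\le2Kh|F_0|$, some point within distance $9Kh$ has $|F_v|\le|F_0|/4$. Hence $|F_v'(u)|\ge|F_0|/(36Kh)$ for some $|u|\le20K$.

Now $\int f_z\,d(G-G')=\pi v^2F_v'(u)$. This has modulus at least $cw$, and $v\ge cw$. The function $f_z$ is $O(1)$-Lipschitz in $z$. Therefore, if the integrals agree within $4r$ on the grid, then $w\le Cr$.

It remains to prove the following claim. Whenever $|\tau-\int f_z\,dG_T|\ge r$, the average in Step 3 of Algorithm 2 has the sign of $\tau-\int f_z\,dG_T$, except with probability smaller than every power of $r$. We call such probabilities negligible.

**Step 2: the population determinant.** At $\zeta=1$, the form (3) equals

$$v^{-3}\Big(\tau-\int f_z\,dG\Big)+\int\frac{(1-p(x)|x-z|^2)^2}{|x-z|^2}\,dG+c_1\sum_kr^{2k+2}p_k^2 . \tag{12}$$

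Let $G$ have atoms $x_1,\dots,x_K$. Put $\xi=(x-u)/v$ and $\xi_l=(x_l-u)/v$. The polynomial $P(\xi)=\prod_l(\xi-\xi_l)/(i-\xi_l)$ has bounded coefficients and satisfies $P(i)=1$. Hence

$$p(x)=v^{-2}\,\mathrm{Im}\,\frac{1-P(\xi)}{\xi-i}$$

is a real polynomial of degree less than $K$, with $|p_k|\le Cv^{-k-2}$. It equals $|x-z|^{-2}$ at every atom. For this $p$, the second term of (12) vanishes and the third is at most $Cc_1rv^{-3}$.

Let $\bar B$ and $\bar A$ be the averages of $B(G_t)$ and $A(G_t)$ over a cell. Within a cell the moments vary by $O(\delta\ell)=O(c_2r^{2K})$. Choose $c_2$ small relative to $c_1$. Then the form of $\bar B$ differs from that of any $B(G_t)$ in the cell by at most half of the $c_1$-term, plus $Cc_2r^{2K}\zeta^2$. In particular,

$$\bar A\succeq\tfrac12c_1\,\mathrm{diag}(r^2,r^4,\dots,r^{2K}). \tag{13}$$

The Schur complement $\det\bar B/\det\bar A$ is the minimum of the form of $\bar B$ at $\zeta=1$. Since $f_z$ is 1-Lipschitz in $x$, we obtain

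$$\frac{\det\bar B}{\det\bar A}=v^{-3}\Big(\tau-\int f_z\,dG_T+O\big((c_1+c_2+c_3)r\big)\Big). \tag{14}$$

For small constants, this has the required sign and modulus at least $r/2$, in every cell.

**Step 3: the signal.** Condition (6) implies $g\le2K$. Thus $\ell$ grows as a power of $1/r$, and $\nu=r^{2K-g/2+o(1)}\gg\varepsilon+\delta$. Outside an event of negligible probability, every cell satisfies

$$\|\hat B-\bar B\|\le\nu,\qquad\|\hat A-\bar A\|\le\nu, \tag{15}$$

both for the observed data and for the clean draws. Then $\bar A+\nu I\preceq\hat A+2\nu I\preceq\bar A+3\nu I$. By (13) and (14),

$$\frac{|\det\bar B|}{\det W}\ge cr^4\prod_{k=1}^K\min\{1,r^{2k}/\nu\}\ge r^{4+(g+2)^2/16+o(1)} . \tag{16}$$

The last step uses $\sum_{l\ge0}(g/2-2l)_+\le(g+2)^2/16$.

**Step 4: the noise.** Let $\bar b$ be the off-diagonal block of $\bar B$. Equation (14) gives $\bar b^\top\bar A^{-1}\bar b\le Cr^{-3}$. On the convex set (15), it follows that $\|W^{-1/2}\hat BW^{-1/2}\|\le C$ and $\|W^{-1}\|\le1/\nu$. On that set, $X=\det\hat B/\det W$ is therefore bounded by $C$ and is $(C/\nu)$-Lipschitz in $(\hat B,\hat A)$.

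Each outlier changes the matrices of its cell by $O(1/\ell)$. Hence, except with negligible probability, replacing the data by the clean draws changes the average of $X$ by at most

$$C\big(\varepsilon+n^{-1}\log^2(1/r)\big)/\nu .$$

For the clean draws, condition on the matrices $\hat A$. The rows of $\hat B$ are independent, so $\mathbb E\det\hat B=\det\mathbb E\hat B$. Because the classes are interleaved, $\mathbb E\hat B=\bar B+O(\delta)$. Thus

$$\mathbb EX=\det\bar B/\det W+O(\delta/\nu).$$

The $n/\ell$ cells are independent. Each $X$ is always bounded by a power of $1/r$, and is bounded by $C$ except with negligible probability. By truncation and Hoeffding's inequality, their average is within $\sqrt{\ell/n}\,\log(1/r)$ of its mean, except with negligible probability.

Since $n^{-1/2}\le C\eta$ and $\delta\le\eta$, condition (6) bounds the total error by

$$r^{-o(1)}\eta/\nu\le r^{5+g/2+g^2/16-o(1)} .$$

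This is of smaller order than (16), which proves the claim. A union bound over the polynomially many pairs $(z,\tau)$ gives $|\hat f_z-\int f_z\,dG_T|\le2r$ on the grid. Step 1 and the boundedness of the loss finish the proof. ∎

### A.6 Proof of Corollary 1

Set $\varepsilon=0$ and $i=j+1$ in Theorem 4. This gives $\mathcal R_{\rm turn}(\delta,0)\ge\delta^{1/E_i+o(1)}$, where

$$E_i=\frac{(3j+2)(2K-4j-1)+1}{j+1}=6K+13-12i-\frac{2K+2}{i}.$$

Taking $i=2$ gives $E_2=5K-12$, which proves (a).

For $K\ge36$, the choice $i=\lceil\sqrt{(K+1)/6}\rceil$ is admissible. It gives

$$E_i\ge6K+1-4\sqrt{6(K+1)}>6K-10\sqrt K .$$

For the upper bound, apply Theorem 5 with $g=3\sqrt K$. Condition (6) becomes $7K/16\ge(11+3\sqrt K)/2$, which holds for $K\ge36$. ∎

### A.7 Proof of Corollary 2

(a) The two upper bounds follow from Corollary 1(b) and Theorem 3. For the lower bound, take $j=1$. Then $(3j+2)(2L-1)=10K-25$, whereas $\delta\varepsilon^2=r^{10K-2-3\sqrt K}$. Since $3\sqrt K>23$, condition (5) holds with $r^{1-\kappa}$ in place of $r$, for small $\kappa$ and $\lambda$.

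(b) As in A.6, $g\le3\sqrt K$ implies $\sqrt{\delta/r}\le r^{2K+5+g^2/16}$. The upper bound therefore follows from Theorem 5.

For the lower bound, let $j\ge1$ be an integer nearest to $(g-11)/24$. Then $L=K-2j\ge2$, and

$$(3j+2)(2L-1)-j(6K-g)=4K-2+\frac{(g-11)^2}{48}-12\Big(j-\frac{g-11}{24}\Big)^2\ge4K-5+\frac{(g-11)^2}{48}.$$

The assumption on $\varepsilon$ now gives $\delta^j\varepsilon^2\ge r^{(3j+2)(2L-1)-1}$. Again (5) holds with $r^{1-\kappa}$ in place of $r$, and Theorem 4 applies. ∎
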